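# An Elementary Proof of Convergence to Conjectural Equilibria in Recurring Games

Claude

*Autonomous unpublished manuscript*

JEL: C72, D83

Keywords: rational learning, active learning, recurring games, conjectural equilibrium.

**Abstract**

Gilli (2002) states that in a recurring game with private signals, Bayesian agents who experiment optimally end up in the support of a Heterogeneous Conjectural Equilibrium. This paper gives an elementary proof after correcting the wording, which an example shows to be false if taken literally. Call a strategy *justified* if it is a best reply to a belief that predicts its signals correctly. Three statements are proved for finite games, stationary environments and fixed discount factors below one. First, for any prior, with probability one under that prior, every strategy used infinitely often is justified. This is the conclusion reached in Gilli's proof. Second, with full-support priors, every limit of steady states as lifetimes grow is a Heterogeneous Conjectural Equilibrium. Third, with full-support priors and against any fixed behavior of the opponents, unjustified strategies almost surely have frequency zero. The first statement needs only one deviation, the variance of a sample frequency, and compactness. The other two add Hoeffding's inequality and a comparison of likelihoods. No martingale, value function or consistency theorem is used.

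## 1 Introduction

### 1.1 Background

Why should an agent who keeps returning to a strategy regard it as a best reply? Why should the belief behind that reply agree with her evidence? Must we know where her beliefs converge in order to answer?

These questions lie behind the main result of Gilli [12], his Theorem 2, on learning in recurring games with imperfect monitoring. His proof builds a limit belief by martingale convergence. It then uses a dynamic programming theorem of Aghion et al. [1] to show that limit choices are myopically optimal, and the consistency theorem of Freedman [8] to show that the limit belief predicts signals correctly.

The purpose of this paper is to show that the limit belief, and the theory needed to study it, can be dispensed with.

### 1.2 Outline

The argument rests on two observations.

1. **A predictable signal can be invented.** An agent who knows the distribution of the signal produced by a strategy could play something else, make that signal up, and carry on as planned. So if she chooses the strategy, it is a best reply. The same holds approximately when she knows the distribution approximately.
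2. **A signal sampled often is predictable.** After $k$ uses of a strategy, the empirical distribution of its signals has expected error of order $1/\sqrt{k}$. The agent's own posterior assessment of that error has the same expectation.

The statement to be proved needs some care. Gilli asserts that, with probability one under the agent's prior, all limit points of her choices lie in the support of an equilibrium. Section 2 shows that this sentence is false as written, and that it stays false if the true probability replaces the prior. What his proof concludes is that each limit point meets the two equilibrium conditions against the distribution generating the signals. An equilibrium is then said to arise by averaging over each population.

Theorem 1 below proves both claims, for finite games and fixed discount factors below one. Part 1 is the claim about limit points, under the same probability and for an arbitrary prior. Part 2 is the claim about populations, for full-support priors. Part 3 says what remains true, for full-support priors, along individual paths under the true probability.

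### 1.3 Related literature

The long-run myopic optimality of discounted experimentation goes back to Easley and Kiefer [7] and Aghion et al. [1]. Battigalli et al. [2] and Battigalli and Lanzani [3] connect it with self-confirming equilibrium.

The shortest route to part 1 that I know in the literature starts from Rosenberg, Solan and Vieille [15], who bound the expected sum of an optimal agent's myopic losses by a telescoping argument. One must then condition on the infinite history, prove by martingale convergence that posteriors have a limit, and identify that limit by the strong law of large numbers. Here a single comparison of two plans replaces the telescoping argument, and a variance bound replaces the three remaining steps. Only finite histories are conditioned on. The same two ingredients also lead to part 2, which a statement holding for almost every state cannot deliver.

The model and the prototype of part 2 are due to Fudenberg and Levine [11]. They treat extensive form games with observed terminal nodes and priors with densities, and rely on uniform concentration of posteriors (Diaconis and Freedman [5]; see Fudenberg, Lanzani and Strack [10] for extensions). No such theorem is needed here. Fudenberg and He [9] obtain the stronger conclusion of Nash play when patience also grows, for priors comparable to products of Dirichlet distributions. They also show that a prior with an atom can keep an agent on an inferior arm forever; my example uses an atom in a related way.

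The individual devices are classical. Simulating a signal is the basic move in Blackwell [4], and bounding the value of an experiment by its informativeness is central to [11]. Controlling a posterior through a consistent estimator is Doob's idea [6]. Playing an exponentially small error against the prior mass near the truth is Schwartz's [16]. Drawing all signals in advance is standard in bandit theory [14]. The contribution is the short proof that results from combining them, together with the correction of the statement.

Section 2 presents the example, sections 3 and 4 the model, and section 5 the theorem. Section 6 concludes. The complete proof is in the appendix.

## 2 An Example

This example determines the form that the theorem can take. Figure 1 gives the payoffs and figure 2 the signals of player 1. Player 2 observes the whole strategy profile.

| | $x$ | $y$ | $z$ |
|---|---|---|---|
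| Risky | $0,\ 1$ | $1,\ 0$ | $0,\ 0$ |
| Safe | $1/2,\ 1$ | $1/2,\ 0$ | $1/2,\ 0$ |

Figure 1

| | $x$ | $y$ | $z$ |
|---|---|---|---|
| Risky | $m^1$ | $m^2$ | $m^3$ |
| Safe | $m^4$ | $m^4$ | $m^5$ |

Figure 2

Strategy $x$ is strictly dominant, and all agents of player 2 always choose it. Risky reveals the opponent's strategy, so against $x$ it is not a best reply to any belief that predicts its signals correctly. Hence (Safe, $x$) is the only Heterogeneous Conjectural Equilibrium.

Consider an infinitely lived agent of player 1 with discount factor $\delta<1$. Her prior on the opponent's mixed strategy $\lambda$ is an equal mixture of the uniform distribution and an atom at $\bar\lambda=(1/4,\,3/4,\,0)$. It has full support.

**On every path along which $z$ is never played, she chooses Risky infinitely often.** Suppose instead that she chooses it only $k$ times. The likelihood of $\bar\lambda$ then never falls below $4^{-k}$. After $n$ uses of Safe, the average likelihood under the uniform distribution is at most the average of $(1-\lambda(z))^n$, which tends to zero. So the posterior mass of $\bar\lambda$ tends to one.

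Now lemma 1 of the appendix, applied with $q$ the point mass at $m^4$, says that she can choose Safe at a posterior $\nu$ only if

$$\int\lambda(y)\,\nu(d\lambda)-\frac12\;\le\;\frac{\delta}{1-\delta}\int\lambda(z)\,\nu(d\lambda).$$

For $\delta=0$ this is just the best reply condition. The left side tends to $1/4$ and the right side to $0$, a contradiction.

The paths without $z$ have probability $1/2$ under her prior and probability one under the truth. Thus Risky is a limit point outside the support of every equilibrium, and the literal statement fails under both probabilities.

The two failures have different causes. The prior gives weight to states, such as $\bar\lambda$, that are not part of any equilibrium. Under the truth, the signals from Safe keep restoring the weight of the atom. This is why Freedman's theorem cannot be applied, as it is in [12], to the periods in which one given strategy is used: the posterior also conditions on all the other periods.

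## 3 The Model

### 3.1 The Stage Game

Write $\Delta(Y)$ for the set of Borel probability measures on $Y$.

**Definition 1** *An **Imperfect Monitoring Game** consists of a set of players $N$ and, for each $i\in N$, a strategy set $S_i$, a payoff function $u_i:S\to\mathbf R$ and a signal function $\eta_i:S\to M_i$, where $S=\times_{j\in N}S_j$.*

**Assumption 1** *The sets $N$, $S_i$ and $M_i$ are finite.*

Let $\Lambda=\times_{j}\Delta(S_j)$ and $\Lambda_{-i}=\times_{j\ne i}\Delta(S_j)$, and identify each profile with the product measure it induces. For player $i$, a **state** is an element $\lambda_{-i}\in\Lambda_{-i}$ and a **belief** is an element $\nu\in\Delta(\Lambda_{-i})$. Payoffs extend to states and beliefs by taking expectations. In state $\lambda_{-i}$, strategy $s_i$ produces signal $m$ with probability

$$\rho_i(m|s_i,\lambda_{-i})=\sum_{\{s_{-i}\,|\,\eta_i(s_i,s_{-i})=m\}}\lambda_{-i}(s_{-i}).$$

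### 3.2 The Dynamics of Beliefs and Behavior

An agent of player $i$ lives $T\le\infty$ periods, has a discount factor $\delta_i\in[0,1)$, and observes only her own signals. A **history** is a finite sequence of signals. A **superstrategy** $f$ assigns an element of $S_i$ to every history.

**Assumption 2 (Rational learning)** *The opponents' strategies are drawn independently across periods according to a fixed state. The agent knows this, has a prior $\mu_i$ on the state, and updates it by Bayes' rule.*

Given $f$, in state $\lambda_{-i}$ the history $h=(m_1,\dots,m_n)$ has probability

$$\mathbf P_{\lambda_{-i}}(h)=\prod_{t=1}^n\rho_i\big(m_t\,|\,f(m_1,\dots,m_{t-1}),\lambda_{-i}\big).\tag{1}$$

Let $\mathbf P_{\mu_i}$ be the joint law of state and signals when the state is drawn from $\mu_i$. When $\mathbf P_{\mu_i}(h)>0$, let $\mu_i(\cdot|h)$ be the posterior. Writing $s_i^t$ for the choice in period $t$, the **value** of $f$ for belief $\nu$ and horizon $T$ is

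$$\int E_{\lambda_{-i}}\Big[\sum_{t=1}^T\delta_i^{\,t-1}u_i(s_i^t,\lambda_{-i})\Big]\,\nu(d\lambda_{-i}).$$

**Assumption 3 (Bayesian rationality)** *The agent's superstrategy is **optimal**: after each history $h$ of length $t<T$ with $\mathbf P_{\mu_i}(h)>0$, its continuation has maximal value for belief $\mu_i(\cdot|h)$ and horizon $T-t$.*

For $\delta_i>0$ this follows from maximizing the value at birth. For $\delta_i=0$ it means myopic best replies. Mixtures of optimal superstrategies are allowed. Every bound below is uniform over optimal pure superstrategies, so it passes to mixtures.

## 4 The Recurring Game

Each player is represented by a unit mass of agents with a finite lifetime $T$, a mass $1/T$ of each age. In every period agents are matched anonymously and at random across populations. If aggregate play is constant at $\lambda$, the histories in population $i$ are distributed according to (1). Aggregate play must then reproduce itself.

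**Definition 2** *A profile $\lambda^T\in\Lambda$ is a **steady state** for lifetime $T$ if each population follows a mixture of optimal superstrategies under which*

$$\lambda^T_i(s_i)=\frac1T\sum_{t=1}^T\mathbf P_{\lambda^T_{-i}}(s_i^t=s_i)\qquad\text{for all } i\in N,\ s_i\in S_i.\tag{2}$$

**Remark:** $\lambda^T$ is the profile denoted $\bar\theta'_T$ in [12]. It exists by Brouwer's theorem, since for given superstrategies the right side of (2) is a polynomial map from $\Lambda$ to itself.

## 5 Convergence to Conjectural Equilibria of the Stage Game

The equilibrium notion is that of Definition 3 in [12]. It is convenient to give a name to the requirement it places on each strategy.

**Definition 3** *A strategy $s_i$ is **justified** at $\lambda^*_{-i}$ if there is a belief $\nu$ such that*

$$u_i(s_i,\nu)\ge u_i(a,\nu)\quad\text{for all }a\in S_i,\tag{3}$$

$$\nu\big(\{\lambda_{-i}\;|\;\rho_i(\cdot|s_i,\lambda_{-i})=\rho_i(\cdot|s_i,\lambda^*_{-i})\}\big)=1.\tag{4}$$

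*A profile $\lambda^*\in\Lambda$ is a **Heterogeneous Conjectural Equilibrium** if, for every $i$, every strategy in the support of $\lambda_i^*$ is justified at $\lambda^*_{-i}$.*

Since $S_i$ is finite, the limit points of an agent's choices are the strategies she uses infinitely often.

**Theorem 1** *Suppose assumptions 1–3 hold, with fixed priors $\mu_i$ and fixed discount factors $\delta_i<1$.*

1. *For any prior, with $\mathbf P_{\mu_i}$ probability one, every limit point of the choices of an infinitely lived agent of player $i$ is justified at the state generating her signals.*
2. *If every $\mu_i$ has full support on $\Lambda_{-i}$, then every limit point, as $T\to\infty$, of steady states $\lambda^T$ is a Heterogeneous Conjectural Equilibrium.*
3. *If $\mu_i$ has full support, then for every state $\lambda_{-i}$, with $\mathbf P_{\lambda_{-i}}$ probability one, an infinitely lived agent of player $i$ uses the strategies not justified at $\lambda_{-i}$ with limiting frequency zero.*

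PROOF: see the appendix. ♡

**Remarks:**

1. Part 1 is the conclusion of the proof in [12], whose conditions (10) and (11) are (3) and (4) here. It needs neither full support nor the assumption that signals reveal payoffs. Equivalently, it holds with $\mathbf P_{\lambda_{-i}}$ probability one for $\mu_i$-almost every state, and so at every atom of the prior.
2. Gilli reaches the infinitely lived agent by first letting $T\to\infty$. That case is covered, because under discounting a pointwise limit of optimal finite-horizon superstrategies is optimal for the infinite horizon.
3. Part 2 gives the sense in which choices end up in the support of an equilibrium. Along a sequence $\lambda^T\to\lambda^*$, the share of agents who choose outside the support of the equilibrium $\lambda^*$ tends to zero.
4. By section 2, "justified" in part 1 cannot be replaced by "in the support of an equilibrium", and "with limiting frequency zero" in part 3 cannot be replaced by "finitely often".

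## 6 Concluding Remarks

Whether a strategy is justified depends only on the strategy and the state. To establish it, one needs only some beliefs at which the strategy is dynamically optimal and its signals are nearly predictable. These beliefs need not converge along the agent's path, and they need not belong to the same agent. This is why limit beliefs can be avoided, and why one argument serves both a single infinite life and a sequence of populations.

The assumptions are those of the rational learning approach. Stationarity, and the agents' knowledge of it, are taken as given, and nothing is claimed about whether a population started elsewhere approaches a steady state. Discount factors are held fixed; the patient limit is the subject of [9] and [11]. The merging theorem for repeated games that also appears in [12] is a separate result and is not treated here.

## A Proof of the Convergence Theorem

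There are finitely many players and strategies, so fix a player $i$ and a strategy $s\in S_i$. Drop the index $i$, write $\lambda$ for a state, and put $\rho_\lambda=\rho_i(\cdot|s,\lambda)$. Rescale payoffs to lie in $[0,1]$. For $p,q\in\Delta(M)$ let

$$\|p-q\|=\tfrac12\sum_m|p(m)-q(m)|=\max_{M'\subseteq M}\,[p(M')-q(M')].$$

Let $B$ be the set of beliefs for which, at some finite or infinite horizon, some superstrategy of maximal value begins with $s$.

The first lemma is the only place where plans are compared.

**Lemma 1** *For all $\nu\in B$, $a\in S_i$ and $q\in\Delta(M)$,*

$$u(a,\nu)-u(s,\nu)\le\frac{\delta}{1-\delta}\int\|\rho_\lambda-q\|\,\nu(d\lambda).$$

PROOF: take a superstrategy of maximal value that begins with $s$. Let $w(m,\lambda)\in[0,\frac1{1-\delta}]$ be the value in state $\lambda$ of its continuation after signal $m$, with $w=0$ if the horizon is one. For each $m$, the agent could instead play $a$, ignore the resulting signal, and continue as if she had played $s$ and seen $m$. This is no better, so

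$$u(a,\nu)+\delta\int w(m,\lambda)\,\nu(d\lambda)\;\le\;u(s,\nu)+\delta\int\sum_{m'}\rho_\lambda(m')\,w(m',\lambda)\,\nu(d\lambda).$$

Average over $m$ with weights $q(m)$, and use $\sum_m[\rho_\lambda(m)-q(m)]\,w(m,\lambda)\le\|\rho_\lambda-q\|/(1-\delta)$. ♡

Now measure how close an agent who chooses $s$ can come to being sure that its signal has law $q$:

$$d(q)=\inf_{\nu\in B}\int\|\rho_\lambda-q\|\,\nu(d\lambda),$$

with $d\equiv1$ if $B$ is empty. By the triangle inequality, $|d(p)-d(q)|\le\|p-q\|$.

**Lemma 2** *If $d(\rho_{\lambda^*})=0$, then $s$ is justified at $\lambda^*$.*

PROOF: take $\nu_j\in B$ with $\int\|\rho_\lambda-\rho_{\lambda^*}\|\,\nu_j(d\lambda)\to0$. The set of states is compact, so a subsequence converges weakly to a belief $\nu$. The integrand is continuous, so its integral under $\nu$ is zero, which is (4). Passing to the limit in lemma 1 with $q=\rho_{\lambda^*}$ gives (3). ♡

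Next consider an agent with an optimal superstrategy. Given the state, draw in advance for each strategy an infinite i.i.d. list of its signals, independently across strategies, and let the $j$-th use of a strategy return the $j$-th entry of its list. This reproduces the law (1). Define:

- $q_k$, the empirical distribution of the first $k$ entries in the list of $s$;
- $e_k=\|q_k-\rho_\lambda\|$, its error in the actual state $\lambda$;
- $Z_n$, the number of uses of $s$ in the first $n$ periods;
- $H_k$, the set of histories immediately followed by the $(k+1)$-th use of $s$.

The histories in $H_k$ are disjoint events whose union is $\{Z_T>k\}$. Each $h\in H_k$ determines $q_k$. If $\mathbf P_\mu(h)>0$, then $\mu(\cdot|h)\in B$ by assumption 3, so the definition of $d$ gives

$$d(q_k)\;\le\;\int\|\rho_\lambda-q_k\|\,\mu(d\lambda|h)\;=\;E_\mu[e_k\,|\,h].\tag{5}$$

PROOF OF PART 1: given the state, each $q_k(m)$ has mean $\rho_\lambda(m)$ and variance at most $1/k$. Hence $2E_\mu[e_k]\le|M|/\sqrt k$. Use $d(\rho_\lambda)\le d(q_k)+e_k$, and sum (5) over $H_k$ with weights $\mathbf P_\mu(h)$:

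$$E_\mu\big[d(\rho_\lambda)\,\mathbf 1_{\{Z_\infty=\infty\}}\big]\;\le\;E_\mu\big[(d(q_k)+e_k)\,\mathbf 1_{\{Z_\infty>k\}}\big]\;\le\;2E_\mu[e_k]\;\le\;\frac{|M|}{\sqrt k}.$$

This holds for every $k$, so the left side is zero. Thus, almost surely, if $s$ is used infinitely often then $d(\rho_\lambda)=0$, and $s$ is justified at $\lambda$ by lemma 2. ♡

Parts 2 and 3 concern particular states, which may have prior probability zero. To reach them, replace the variance bound by Hoeffding's inequality [13]: the mean of $k$ i.i.d. variables with values in $[0,1]$ exceeds its expectation by more than $\epsilon$ with probability at most $\exp(-2k\epsilon^2)$. Applied to the indicator of each $M'\subseteq M$, it gives

$$\mathbf P_\lambda(e_k>\epsilon)\le2^{|M|}\exp(-2k\epsilon^2)\quad\text{for every }\lambda,\tag{6}$$

and therefore the same bound under $\mathbf P_\mu$.

**Lemma 3** *Let $\mu$ have full support, let $s$ not be justified at $\lambda^*$, and let $\beta>0$. There are a neighborhood $W$ of $\lambda^*$ and constants $K,c>0$ such that*

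$$\mathbf P_\lambda\big(Z_n>\lceil\beta n\rceil\big)\le K\exp(-cn)$$

*for all $\lambda\in W$, all lifetimes $T\le\infty$, all optimal superstrategies and all finite $n\le T$.*

PROOF: by lemma 2, $\epsilon:=d(\rho_{\lambda^*})/4$ is positive. Put $c=\beta\epsilon^2$, $k=\lceil\beta n\rceil$ and $\gamma=2^{|M|}\exp(-2cn)$, so that the bound in (6) is at most $\gamma$. Consider the event

$$A=\{Z_n>k,\ d(q_k)\ge2\epsilon\}.$$

It is a disjoint union of histories in $H_k$ of length less than $n$. At each of them with positive $\mathbf P_\mu$ probability, (5) and $e_k\le1$ give

$$2\epsilon\le E_\mu[e_k|h]\le\epsilon+\mathbf P_\mu(e_k>\epsilon\,|\,h).$$

Summing with weights $\mathbf P_\mu(h)$ yields $\mathbf P_\mu(A)\le\gamma/\epsilon$.

Now choose a completely mixed state $\lambda^\circ$ so close to $\lambda^*$ that $\lambda^\circ(s_{-i})>\exp(-c)\,\lambda^*(s_{-i})$ for all $s_{-i}$. These inequalities are strict, so there are open sets $V\ni\lambda^\circ$ and $W\ni\lambda^*$ such that

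$$\lambda'(s_{-i})>\exp(-c)\,\lambda(s_{-i})\qquad\text{for all }\lambda'\in V,\ \lambda\in W\text{ and all }s_{-i}.$$

Shrink $W$ so that $d(\rho_\lambda)\ge3\epsilon$ on it. Full support gives $\mu(V)>0$. By (1), for $\lambda\in W$ and every history $h$ of length at most $n$,

$$\mathbf P_\mu(h)\ge\int_V\mathbf P_{\lambda'}(h)\,\mu(d\lambda')\ge\mu(V)\exp(-cn)\,\mathbf P_\lambda(h).$$

Hence $\mathbf P_\lambda(A)\le\gamma\exp(cn)/(\epsilon\mu(V))$.

Finally, in a state $\lambda\in W$, the inequality $e_k\le\epsilon$ implies $d(q_k)\ge2\epsilon$. Therefore

$$\mathbf P_\lambda(Z_n>k)\le\mathbf P_\lambda(A)+\mathbf P_\lambda(e_k>\epsilon)\le2^{|M|}\Big(\frac1{\epsilon\mu(V)}+1\Big)\exp(-cn).\quad ♡$$

PROOF OF PART 2: restore the player index. Let $\lambda^T\to\lambda^*$ along a sequence of lifetimes tending to infinity, let $s$ not be justified at $\lambda^*_{-i}$, and let $\beta>0$. Eventually $\lambda^T_{-i}$ lies in the neighborhood $W$ of lemma 3. Then (2) gives

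$$\lambda_i^T(s)=E_{\lambda^T_{-i}}[Z_T/T]\le\frac{\lceil\beta T\rceil}{T}+K\exp(-cT).$$

So $\lambda_i^*(s)\le\beta$ for every $\beta>0$, and $s$ is outside the support of $\lambda^*_i$. ♡

PROOF OF PART 3: let $s$ not be justified at the given state, and apply lemma 3 at that state with $T=\infty$. The bound is summable in $n$, so the Borel-Cantelli lemma gives $\limsup_n Z_n/n\le\beta$ almost surely. Take $\beta=1,\frac12,\frac13,\dots$ ♡
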